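\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title{Circle Expanders and Order-Optimal Planar\\ Asymmetric Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the least length of a planar stabilizer code that encodes at least $k$ qubits and has asymmetric distances $d_z\le d_x$. When the checks have a sufficiently large constant range, this length is $\Theta(kd_z^2+k\sqrt{d_x}+d_x)$. In particular, a planar code of length $n$ can detect every error made of $cn$ bit flips together with $c\sqrt n$ phase flips, for a constant $c>0$, whereas planar CSS codes satisfy $d_xd_z=O(n)$. For bounded $k$ we also find the optimal order of the length in every higher dimension. The main tool is a family of quantum LDPC codes of linear distance and bounded dimension, in which a bounded number of cycles are glued by M\"obius maps.
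\end{abstract}

\section{Introduction}

Quantum error-correcting codes \cite{Shor,Steane} have to deal with bit flips and with phase flips. In many devices one kind is far more frequent than the other, and this observation led to the theory of asymmetric quantum codes \cite{Ioffe,Sarvepalli,Wang}. Such a code has two distances $d_x$ and $d_z$. It must detect every error that combines fewer than $d_x$ bit flips with fewer than $d_z$ phase flips. Hu, Yang and Yau \cite{HYY} expressed this condition through double weight enumerators, and used it to study how large the dimension and the two distances can be at the same time. Their setting includes codes that are not of CSS type. For those codes the mixed errors matter, since protection against each kind of flip alone does not imply protection against both together.

The same question arises for codes whose checks are geometrically local, above all in the plane. Its two extreme cases are understood. A local quantum code of length $n$ in $D$ dimensions satisfies $d=O(n^{1-1/D})$ and $kd^{2/(D-1)}=O(n)$, and a local classical code satisfies $kd^{1/D}=O(n)$ \cite{BT,BPT}. Surface codes attain the quantum bounds for $D=2$. See \cite{Portnoy,LWH,WB,Baspin} for constructions in higher dimensions and for classical codes. A planar CSS code cannot reach both extremes at once, because the tradeoff of Haah and Preskill \cite{HP} forces $d_xd_z=O(n)$.

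Many local codes that are not CSS have been designed for biased noise. The XY surface code \cite{Tuckett} and the XZZX code on a twisted torus \cite{XZZX} have linear distance against the frequent error alone. This protection is fragile: in the XY code, a single rare error and $O(\sqrt n)$ frequent ones already form a logical operator \cite{Higgott,Ruiz}. Weighted distances were studied for XZZX codes in \cite{Xu}, and numerically for Clifford-deformed surface codes and Romanesco codes in \cite{Dua,Leroux}. Thresholds at infinite bias are treated in \cite{Das}. These works do not determine which triples $(k,d_x,d_z)$ a planar code can have.

The purpose of this paper is to determine them for stabilizer codes, up to constant factors. We take the bit flips to be the frequent errors, so that $d_z\le d_x$; Hadamard gates give the other case. For checks of a sufficiently large constant range, we prove that the least possible length in the plane is
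\begin{equation}\label{eq:main}
 n=\Theta\big(k\,d_z^2+k\sqrt{d_x}+d_x\big).
\end{equation}
Thus the quantum bound on the smaller distance and the classical bound on the larger one are the only restrictions. A single code attains both, without even a logarithmic loss. In dimension $D\ge3$ we obtain the optimal order $n=\Theta(d_z^{D/(D-1)}+d_x)$ when $k$ is bounded. For growing $k$ our upper and lower bounds in those dimensions may differ. We do not estimate the constants, and we do not discuss decoding.

Let us indicate the difficulty. A cut through the plane meets only $O(\sqrt n)$ checks, while $\sqrt n$ phase flips can be placed in $2^{\Theta(\sqrt n\log n)}$ ways. A direct union bound over random local checks therefore loses a logarithm. We use instead a highly degenerate code made of $O(\sqrt n)$ long wires, in which the position of a phase flip along a wire is immaterial. This requires a quantum LDPC code of linear distance whose checks can be drawn as thin ribbons. We do not know such a drawing for the good codes of \cite{PKgood}. Codes with a cyclic fiber \cite{HHO,PK} have the right shape, but they are glued by rotations, and the distance obtained in \cite{PK} is of order $\nu/\log\nu$ at length $\nu$.

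We glue the fibers by M\"obius maps. The expansion of such maps was discovered by Bourgain and Yehudayoff \cite{BY}, and we use it in the form proved by Boutonnet, Ioana and Salehi Golsefidy \cite{BISG}. Panteleev and Kalachev \cite{PK} bound the distance by comparing a word with its cyclic shifts. Our maps do not commute with shifts, and we replace that comparison by an inequality for the modulus of continuity which holds at every scale. A random coupling of many copies then gives all values of $k$. In that step we expose randomness only along a domain wall, an idea related to \cite{MHM}. The final layout uses subdivision, as in \cite{Portnoy,LWH,WB}, and cluster-state wires \cite{RB}.

The paper is organized as follows. Section~\ref{sec:local} contains definitions and known bounds. Section~\ref{sec:key} introduces the circle maps and proves the key inequality. Section~\ref{sec:ring} applies it to obtain codes of linear distance. In Section~\ref{sec:couple} these codes are coupled and laid out in space. Section~\ref{sec:bounds} proves the lower and upper bounds on the length, including \eqref{eq:main}.

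\section{Local asymmetric quantum codes}\label{sec:local}

We first fix notation. Logarithms are to base $2$, $H$ is the binary entropy function, $[m]=\{1,\dots,m\}$, and $|a|$ is the Hamming weight of a binary vector $a$. Up to a phase, a Pauli error on $n$ qubits is $X(a)Z(b)$. We write it as $e=(a|b)\in\F^{2n}$ and put $w_X(e)=|a|$ and $w_Z(e)=|b|$. The symplectic product of $(a|b)$ and $(a'|b')$ is $a\cdot b'+a'\cdot b$.

A stabilizer code is given by a subspace $S\subseteq S^\perp$ and encodes $k=n-\dim S$ qubits. The symplectic form has rank $2k$ on $S^\perp$. The undetectable errors are the elements of $S^\perp\setminus S$, which we call \emph{logical errors}.

\begin{defn}
Let $d_x,d_z$ be positive integers. A stabilizer code with $k\ge1$ \emph{has distances $d_z/d_x$} if every logical error $e$ satisfies $w_X(e)\ge d_x$ or $w_Z(e)\ge d_z$.
\end{defn}

In the notation of \cite{HYY}, this says that $C_{i,j}=C_{i,j}^\perp$ for all $i<d_x$ and $j<d_z$. We do not ask the pair $(d_x,d_z)$ to be maximal.

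\begin{defn}
A stabilizer code is \emph{$\rho$-local in dimension $D$} if its qubits are the points of a cube in $\Z^D$ and $S$ is spanned by errors whose supports have $\ell_\infty$-diameter at most $\rho$. We denote by $n_{D,\rho}(k,d_x,d_z)$ the least length of such a code that encodes at least $k$ qubits and has distances $d_z/d_x$.
\end{defn}

Throughout, $D\ge2$ is fixed, and implied constants may depend on $D$. In lower bounds they may also depend on $\rho$.

\begin{rem}\label{rem:layout}
Suppose the qubits of a code lie in a cube of side $s\ge1$ in $\R^D$, with $O(1)$ qubits in each unit cube and with generators of diameter $O(1)$. Dilate by a constant, move the qubits to distinct nearby lattice points, and fill the other points with qubits fixed by one-qubit stabilizers. The result is an $O(1)$-local code of length $O(s^D)$ with the same $k$ and the same distances.
\end{rem}

If $\Sigma$ is a symmetric binary matrix, the \emph{shear} $(a|b)\mapsto(a|b+\Sigma a)$ is an involution that preserves the symplectic form. It therefore maps stabilizer codes to stabilizer codes with the same $k$. It is implemented by controlled-$Z$ gates and phase gates.

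We shall use the following known bounds for the ordinary minimum distance.

\begin{thm}[\cite{BT,BPT}]\label{thm:BPT}
A $\rho$-local $[[n,k,d]]$ stabilizer code in dimension $D$ with $k\ge1$ satisfies $d=O(n^{1-1/D})$ and $kd^{2/(D-1)}=O(n)$.
\end{thm}

\begin{rem}\label{rem:CSS}
For $D=2$, some set of $O(n/d)$ qubits supports a representative of every logical class \cite{HP}. In a CSS code, the $X$-part of a representative of an $X$-type class is again a representative, and likewise for $Z$. Since $d\ge\min(d_x,d_z)$, planar CSS codes satisfy $d_xd_z=O(n)$.
\end{rem}

\section{Circle maps and the key inequality}\label{sec:key}

In this section we choose the maps that glue our codes, and we prove the inequality on which the distance rests. Identify the real projective line with $\T=\R/\Z$ by means of the angle. The group $\mathrm{PSL}_2(\R)$ acts on $\T$ by orientation-preserving diffeomorphisms. It acts on $L^2(\T)$ by the unitary operators
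\[
 \pi(g)f=\sqrt{(g^{-1})'}\;f\circ g^{-1}.
\]
The next theorem is Corollary~C of \cite{BISG}, applied to this action and to the dense subgroup of rational matrices. It extends the restricted spectral gap of \cite{BY}.

\begin{thm}[\cite{BISG}]\label{thm:BISG}
For every neighbourhood $\mathcal U$ of the identity in $\mathrm{PSL}_2(\R)$ there are a nonempty finite set $\mathcal T\subset\mathcal U$ and a finite-dimensional subspace $\mathcal V\subset L^2(\T)$ such that the operator
\[
 T=\frac1{2|\mathcal T|}\sum_{g\in\mathcal T}\big(\pi(g)+\pi(g^{-1})\big)
\]
satisfies $\|Tf\|_2\le\frac12\|f\|_2$ for all $f$ orthogonal to $\mathcal V$.
\end{thm}

\begin{lem}\label{lem:maps}
There are a constant $K\ge1$, an even integer $\Delta=2r$, orientation-preserving diffeomorphisms $\psi_1,\dots,\psi_\Delta$ of $\T$, and a binary linear code $\cC$ of length $\Delta$ and dimension $r$, with the following properties.
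\begin{enumerate}
\item $1/2\le\psi_i'\le2$ for every $i$.
\item For either choice of sign and every nonnegative $f\in L^2(\T)$,
\begin{equation}\label{eq:gap}
 \Big\|\frac1\Delta\sum_{i=1}^\Delta f\circ\psi_i^{\pm1}\Big\|_2\le\frac1{480}\|f\|_2+K\|f\|_1 .
\end{equation}
\item Both $\cC$ and $\cC^\perp$ have minimum distance at least $\Delta/10$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\mathcal U$ so small that every product of $11$ elements of $\mathcal U\cup\mathcal U^{-1}$ has derivative in $[1/2,2]$. By Theorem~\ref{thm:BISG}, $T$ is the sum of an operator of norm at most $1/2$ and an operator of finite rank. Hence $T^{11}$ is the sum of an operator of norm at most $2^{-11}$ and a finite sum of operators $f\mapsto\langle f,g_j\rangle h_j$. Approximating each $g_j$ in $L^2$ by a bounded function, we obtain
\[
 \|T^{11}f\|_2\le2^{-10}\|f\|_2+K'\|f\|_1
\]
for some $K'$. Let the $\psi_i$ run through the $(2|\mathcal T|)^{11}$ products that occur in $T^{11}$. Inversion permutes this list. For $f\ge0$, the average in \eqref{eq:gap} is pointwise at most $\sqrt2\,T^{11}f$, and $\sqrt2\cdot2^{-10}<1/480$. This proves the first two properties.

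Repeating the list makes $\Delta$ as large as we wish. Since $H(1/10)<1/2$, a random code of dimension $\Delta/2$ has the third property with positive probability when $\Delta$ is large.
\end{proof}

We fix these data for the rest of the paper, so $K$ and $\Delta$ are absolute constants. Each $\psi_i$ is lifted to an increasing map of $\R$ with $\psi_i(x+1)=\psi_i(x)+1$. A subset of $\R$ of period $1$ is measured as a subset of $\T$.

\begin{defn}
A \emph{section} is a step function $U:\R\to\F^\Delta$, with finitely many jumps in each bounded interval, such that all values of $U$ lie in one coset of $\cC$ and $U(x+1)+U(x)$ is constant. Two sections $U,U'$ are \emph{$\varepsilon$-matched} if, for every $i$, the set
\[
 E_i=\{x: U_i(x)\ne U_i'(\psi_i(x))\}
\]
has period $1$, and both $E_i$ and $\psi_i(E_i)$ have measure at most $\varepsilon$.
\end{defn}

For a section $U$ and $s>0$, define
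\[
 p_s(x)=\frac1s\operatorname{meas}\{y\in[x-s,x+s]:U(y)\ne U(x)\},\qquad \omega(s)=\int_\T p_s .
\]
The function $p_s$ has period $1$ and takes values in $[0,2]$. We write $p_s'$ and $\omega'$ for the same quantities formed from $U'$.

Let $\mu(h)$ be the measure of $\{x:U(x+h)\ne U(x)\}$. Then $\mu$ is continuous, $\mu(0)=0$, $\mu(2h)\le2\mu(h)$, and $\omega(s)=\int_{-1}^1\mu(st)\,dt$. Therefore $\omega$ is continuous, tends to $0$ with $s$, and satisfies
\begin{equation}\label{eq:doubling}
 \omega(2s)\le2\omega(s).
\end{equation}

Here is the key inequality.

\begin{lem}\label{lem:key}
Let $U,U'$ be $\varepsilon$-matched sections, and put $\Omega=\max(\omega,\omega')$. Then, for every $s>0$,
\begin{equation}\label{eq:key}
 \sqrt{\Omega(s)}\le160\sqrt\varepsilon+640K\,\Omega(s).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $U(x)\ne U(y)$ and $|x-y|\le s$. Each $z\in[x-s,x+s]$ is within $2s$ of both points, and $U(z)$ differs from $U(x)$ or from $U(y)$. Hence $p_{2s}(x)+p_{2s}(y)\ge1$. Integrating over all such pairs, and using $p_s\le2p_{2s}$, we get
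\begin{equation}\label{eq:L2}
 \omega(s)\le2\int_\T p_sp_{2s}\le4\|p_{2s}\|_2^2 .
\end{equation}

Next let $\eta=\Delta^{-1}\sum_i\mathbf 1_{E_i}$, so that $\|\eta\|_2\le\sqrt\varepsilon$. If $U(x)\ne U(y)$, these two vectors differ in at least $\Delta/10$ coordinates. For each such coordinate $i$, either $x\in E_i$, or $y\in E_i$, or $U'(\psi_i(x))\ne U'(\psi_i(y))$. Thus
\[
 \tfrac1{10}\mathbf 1[U(x)\ne U(y)]\le\eta(x)+\eta(y)+\frac1\Delta\sum_i\mathbf 1\big[U'(\psi_i(x))\ne U'(\psi_i(y))\big].
\]
Integrate over $y\in[x-2s,x+2s]$ and divide by $2s$. The bounds on the derivative of $\psi_i$ give
\[
 \tfrac1{10}\,p_{2s}(x)\le2\eta(x)+\frac1{2s}\int_{x-2s}^{x+2s}\eta+\frac4\Delta\sum_ip'_{4s}(\psi_i(x)).
\]
By \eqref{eq:doubling} we have $\|p'_{4s}\|_1\le4\Omega(s)$, and so $\|p'_{4s}\|_2\le3\sqrt{\Omega(s)}$. Taking $L^2$-norms and applying \eqref{eq:gap} yields
\[
 \tfrac1{10}\|p_{2s}\|_2\le4\sqrt\varepsilon+\tfrac1{40}\sqrt{\Omega(s)}+16K\,\Omega(s).
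\]
Together with \eqref{eq:L2}, this shows that
\[
 \sqrt{\omega(s)}\le80\sqrt\varepsilon+\tfrac12\sqrt{\Omega(s)}+320K\,\Omega(s).
\]
The same bound holds for $\sqrt{\omega'(s)}$, by exchanging $U$ with $U'$ and $\psi_i$ with $\psi_i^{-1}$. Taking the maximum proves \eqref{eq:key}.
\end{proof}

\begin{lem}\label{lem:rigid}
There are constants $\varepsilon_0,C_1>0$ with the following property. If $U,U'$ are $\varepsilon$-matched sections and $\varepsilon\le\varepsilon_0$, then $U$ has period $1$ and is constant outside a set of measure at most $C_1\varepsilon<1$.
\end{lem}

\begin{proof}
Put $\theta=1/(1280K)$ and $C_1=2\cdot320^2$. Choose $\varepsilon_0$ with $320\sqrt{\varepsilon_0}<\theta$; then $C_1\varepsilon_0<1$. By \eqref{eq:key}, the inequality $\sqrt{\Omega(s)}\le\theta$ implies $\sqrt{\Omega(s)}\le320\sqrt\varepsilon<\theta$. The function $\sqrt\Omega$ is continuous and tends to $0$ with $s$, so it never reaches $\theta$. Hence $\Omega(s)\le320^2\varepsilon$ for all $s$.

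In particular, some $x\in[0,1]$ has $p_2(x)\le320^2\varepsilon$. Then $U(y)=U(x)$ for all $y\in[0,2]$ outside a set of measure at most $C_1\varepsilon<1$. It follows that $U(y+1)=U(y)$ for some $y$, and hence for every $y$.
\end{proof}

The properties in Lemma~\ref{lem:maps} are unchanged when $(\psi_i,\cC)$ is replaced by $(\psi_i^{-1},\cC^\perp)$. So Lemma~\ref{lem:rigid} holds for those data as well.

\section{Ring codes of linear distance}\label{sec:ring}

Fix an integer $\ell\ge2$ and let $\cR=\F^{\Z/\ell\Z}$, with standard basis $(\delta_x)$. A set of $\ell$ qubits indexed by $\Z/\ell\Z$ is called a \emph{ring}. Let $\tau\delta_x=\delta_{x+1}$ and $\partial=1+\tau$. These maps act componentwise on tuples of elements of $\cR$. The kernel of $\partial$ on $\cR$ consists of the two constant vectors.

For finite sets $I$ and $J$, a \emph{chain map} $M:\cR^I\to\cR^J$ is a pair $(M^0,M^1)$ of linear maps with $M^0\partial=\partial M^1$. Chain maps are added and composed componentwise. The \emph{dual} of $M$ is the chain map
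\[
 M^*=\big((M^1)^{\mathsf T},\ \tau^{-1}(M^0)^{\mathsf T}\tau\big),
\]
and $(AB)^*=B^*A^*$. A binary $J\times I$ matrix defines a chain map with two equal components, whose dual is given by the transposed matrix.

We call $(v,f)\in\cR^I\times\cR^J$ \emph{closed for $M$} if $M^0v=\partial f$. We call it \emph{exact for $M$} if $(v,f)=(\partial u,M^1u)$ for some $u\in\cR^I$.

\begin{defn}
The \emph{ring code} $Q(M)$ has one ring for each element of $I$ and one for each element of $J$. Write an error as $(v,z\,|\,g,f)$ with $v,g\in\cR^I$ and $z,f\in\cR^J$. The stabilizer is
\[
 S=\big\{(\partial u,\ \partial^{\mathsf T}u'\ |\ (M^0)^{\mathsf T}u',\ M^1u):u\in\cR^I,\ u'\in\cR^J\big\}.
\]
Its \emph{generators} are obtained by letting $(u,u')$ run through the standard basis.
\end{defn}

The identity $M^0\partial=\partial M^1$ says that $S\subseteq S^\perp$. An error lies in $S^\perp$ exactly when $M^0v=\partial f$ and $(M^1)^{\mathsf T}z=\partial^{\mathsf T}g$. Since $\partial^{\mathsf T}\tau=\partial$, we obtain the following description.
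\begin{equation}\label{eq:halves}
\parbox{0.86\linewidth}{The error $(v,z|g,f)$ lies in $S^\perp$ if and only if $(v,f)$ is closed for $M$ and $(z,\tau^{-1}g)$ is closed for $M^*$. It lies in $S$ if and only if both pairs are exact.}
\end{equation}

We now make the circle maps discrete. Let $\psi$ be one of the maps $\psi_i^{\pm1}$. A \emph{model} of $\psi$ is a nondecreasing map $\varphi:\Z\to\Z$ with
\[
 \varphi(x+\ell)=\varphi(x)+\ell,\qquad|\varphi(x)-\ell\psi(x/\ell)|\le2 .
\]
It defines a chain map $\Phi_\varphi:\cR\to\cR$ by
\[
 \Phi_\varphi^0\delta_x=\delta_{\varphi(x)},\qquad\Phi_\varphi^1\delta_x=\sum_{\varphi(x)\le y<\varphi(x+1)}\delta_y .
\]
Both matrices have $O(1)$ ones in each row and column, and $\Phi^1_\varphi$ fixes the all-ones vector. Put $\chi(y)=\max\{x:\varphi(x)\le y\}$. Then
\[
 (\Phi_\varphi^1)^{\mathsf T}\delta_y=\delta_{\chi(y)},\qquad(\Phi_\varphi^0)^{\mathsf T}\delta_y=\sum_{\chi(y-1)<x\le\chi(y)}\delta_x,
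\]
so $\Phi_\varphi^*=\Phi_\chi$. If $\varphi(x)=\floor{\ell\psi(x/\ell)}$, then $\chi(y)$ is the largest integer smaller than $\ell\psi^{-1}((y+1)/\ell)$. In this case $\chi$ is a model of $\psi^{-1}$.

Let $\sG$ be a $\Delta\times r$ matrix with image $\cC$, and let $\sP$ be an $r\times\Delta$ matrix with kernel $\cC$. Given models $\varphi_i$ of $\psi_i$, put
\begin{equation}\label{eq:M}
 \Phi=\operatorname{diag}(\Phi_{\varphi_1},\dots,\Phi_{\varphi_\Delta}),\qquad M=\sP\,\Phi\,\sG:\cR^r\to\cR^r .
\end{equation}

\begin{lem}\label{lem:exact}
There is a constant $\gamma'>0$ such that, for every $\ell$ and every choice of models, each pair $(v,f)$ that is closed for $M$ and satisfies $|v|+|f|\le\gamma'\ell$ is exact.
\end{lem}

\begin{proof}
View $v$ and $f$ as $\ell$-periodic maps $\Z\to\F^r$. Choose $u:\Z\to\F^r$, not necessarily periodic, with $u(x)+u(x-1)=v(x)$. Let $\chi_i$ be formed from $\varphi_i$ as above. For real $y$ define
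\[
 U(y)=\sG u(\floor{\ell y}),\qquad W_i(y)=(\sG u)_i\big(\chi_i(\floor{\ell y})\big),\qquad F(y)=f(\floor{\ell y}).
\]
Then $U$ is a section, and $W(y+1)+W(y)=U(y+1)+U(y)$.

For an integer $x$, the jump of $W$ at $x/\ell$ is $(\Phi^0\sG v)(x)$. The jump of $\sP W$ there is therefore $(M^0v)(x)=(\partial f)(x)$, which is also the jump of $F$. So $\sP W+F$ is constant. If $\sP^+$ is a right inverse of $\sP$, it follows that $U'=W+\sP^+F$ is a section.

For an integer $x$, the condition $x\le\chi_i(\floor{\ell y})$ means $\varphi_i(x)/\ell\le y$, while $x\le\floor{\ell\psi_i^{-1}(y)}$ means $\psi_i(x/\ell)\le y$. Hence $W_i(y)=U_i(\psi_i^{-1}(y))$, unless $y$ lies between $\varphi_i(x)/\ell$ and $\psi_i(x/\ell)$ for some $x$ with $v(x)\ne0$. Consequently $U_i'$ and $U_i\circ\psi_i^{-1}$ differ on a periodic set of measure at most $(2|v|+|f|)/\ell$. The two sections are thus $\varepsilon$-matched with $\varepsilon=4(|v|+|f|)/\ell$.

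For small $\gamma'$, Lemma~\ref{lem:rigid} applies. As $\sG$ is injective, $u$ has period $\ell$, and after adding a constant to $u$ we have $|u|\le rC_1\varepsilon\ell$. Now $v=\partial u$ and $\partial(f+M^1u)=0$, so $f+M^1u$ is constant on each ring. Its weight is $O(|v|+|f|)$, which is less than $\ell$ when $\gamma'$ is small. Therefore $f=M^1u$.
\end{proof}

From now on $\varphi_i(x)=\floor{\ell\psi_i(x/\ell)}$. We write $Q_\ell=Q(M)$, and we denote its stabilizer by $S_\ell$ and its length by $\nu=\Delta\ell$.

\begin{thm}\label{thm:core}
There is a constant $\gamma>0$ such that the following hold for every $\ell\ge2$.
\begin{enumerate}
\item $Q_\ell$ encodes $\Delta$ qubits. Each generator acts on $O(1)$ qubits, and each qubit meets $O(1)$ generators.
\item Every logical error of $Q_\ell$ satisfies $w_X+w_Z\ge\gamma\nu$.
\item For each $a\in\F^\nu$ there are at most $2^\Delta$ vectors $b$ with $(a|b)\in S_\ell^\perp$.
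\end{enumerate}
\end{thm}

\begin{proof}
The dual $M^*=\sG^{\mathsf T}\Phi^*\sP^{\mathsf T}$ has the form \eqref{eq:M} for the data $(\psi_i^{-1},\cC^\perp)$. So Lemma~\ref{lem:exact} applies to both $M$ and $M^*$, and the second claim follows from \eqref{eq:halves}.

Since $\sP\sG=0$, the maps $M^1$ and $(M^*)^1$ vanish on vectors that are constant on each ring. Hence $\dim S_\ell=2r(\ell-1)=\nu-\Delta$. The generators are sparse because $\Phi$ is sparse. Finally, the $X$-part of an element of $S_\ell^\perp$ determines $\partial f$ and $\partial^{\mathsf T}g$. It therefore determines the $Z$-part up to a constant on each of the $\Delta$ rings.
\end{proof}

\section{Coupling and stretching}\label{sec:couple}

In this section we turn $Q_\ell$ into local codes. We first couple many copies, so that a logical error with few phase flips must spread over most of them. We then replace all long connections by ribbons and wires.

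\subsection{Coupling many copies}

Let $V=[m]^D$, regarded as a grid graph. Take one copy of $Q_\ell$, called a \emph{block}, for each $i\in V$. For a vector $a$ on all the qubits, $a_i$ is its restriction to block $i$, and $a_U$ is its restriction to a set $U$ of blocks. Let $Q_{\ell,\Sigma}$ be the shear of the direct sum of the blocks by a symmetric matrix $\Sigma$. Then $(a|b)$ is a logical error of $Q_{\ell,\Sigma}$ exactly when
\begin{equation}\label{eq:block}
 \big(a_i\,\big|\,b_i+(\Sigma a)_i\big)\in S_\ell^\perp\qquad\text{for all }i\in V,
\end{equation}
and at least one of these vectors is not in $S_\ell$.

\begin{thm}\label{thm:couple}
There are constants $\alpha,\beta,\varepsilon>0$ such that, for all sufficiently large $\ell$ and all $1\le m\le\beta\ell$, some symmetric matrix $\Sigma$ has the following properties.
\begin{enumerate}
\item Each row of $\Sigma$ has $O(1)$ ones, and $\Sigma$ joins only qubits in equal or adjacent blocks.
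\item Every logical error of $Q_{\ell,\Sigma}$ with $w_Z\le\varepsilon\nu$ has $w_X\ge\alpha\nu m^D/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $E=2D+1$ and choose $\alpha\in(0,1/2)$ with $(E+2)H(\alpha)\le1/4$.

There are constants $\Delta_0$ and $\lambda_0<1$ such that, for every large even $\nu$, some $\Delta_0$-regular graph on $[\nu]$ has all nontrivial normalized eigenvalues in $[-\lambda_0,\lambda_0]$; see \cite{HLW}. Let $\mathcal X$ be its $j$-th power, and put $\xi=\lambda_0^{2j}$. By Tanner's inequality \cite{HLW}, a set of $p\nu$ vertices has at least $\nu p/(p+\xi)$ neighbours in $\mathcal X$. Put
\[
 \Delta_1=\Delta_0^j+1,\qquad\alpha_0=\frac{\gamma}{2+E\Delta_1}.
\]
As $j$ grows, $1/\xi$ grows exponentially while $\log(1/\alpha_0)$ grows linearly. We may therefore fix $j$ so that
\[
 \alpha_0\le\alpha,\qquad\xi\le\frac\alpha{4E},\qquad\frac1{2\xi}\ge(E+2)\log\frac{\mathrm e}{\alpha_0}.
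\]
Using $H(p)\le p\log(\mathrm e/p)$ when $p<\xi$, we get
\begin{equation}\label{eq:cover}
 \frac p{p+\xi}\ge(E+2)H(p)\quad(\alpha_0\le p\le\alpha),\qquad\frac p{p+\xi}\ge1-\frac1{4E}\quad(p\ge\alpha).
\end{equation}

Call qubit $x$ of one block and qubit $y$ of another \emph{joined} if the blocks are equal or adjacent, and $x,y$ are equal or adjacent in $\mathcal X$. In particular each qubit is joined to itself. Choose the entries of $\Sigma$ at joined pairs uniformly and independently, subject to symmetry, and set all other entries to zero. The first property then holds.

We shall use the following observation twice. Fix a vector $a$ and a set of $t$ qubits, each joined to a qubit of $\operatorname{supp}a$. Then the corresponding $t$ coordinates of $\Sigma a$ are uniform and independent. To see this, assign to such a qubit $q$ the entry $\Sigma_{qq}$ if $a_q=1$, and an entry $\Sigma_{qq'}$ with $a_{q'}=1$ if $a_q=0$. These random entries are distinct, and each of them affects only its own coordinate of $\Sigma a$.

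Let $\varepsilon\le\alpha_0$ be a small constant. Consider a logical error $(a|b)$ with $|b|\le\varepsilon\nu$, and put $U=\{i\in V:|a_i|>\alpha\nu\}$. We show that, with positive probability, every such error has $|U|>m^D/2$. This gives the second property.

\smallskip
\emph{Case 1: $U$ is empty.} Let $|a_i|=p\nu$ be the largest of the block weights. If $p<\alpha_0$, each vector in \eqref{eq:block} has $w_X+w_Z<(2+E\Delta_1)\alpha_0\nu=\gamma\nu$. By Theorem~\ref{thm:core} they all lie in $S_\ell$, which is impossible. So $\alpha_0\le p\le\alpha$.

For given $i$ and $p$, there are at most $2^{EH(p)\nu}$ choices for $a$ on block $i$ and its neighbours, and at most $2^{H(p)\nu}$ choices for $b_i$. After these choices, \eqref{eq:block} leaves at most $2^\Delta$ values for $(\Sigma a)_i$. By the observation and \eqref{eq:cover}, each value has probability at most $2^{-(E+2)H(p)\nu}$. So this case occurs with probability at most
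\[
 m^D\nu\,2^{\Delta-H(\alpha_0)\nu},
\]
which tends to $0$ as $\ell\to\infty$, uniformly for $m\le\beta\ell$.

\smallskip
\emph{Case 2: $0<|U|\le m^D/2$.} Let $R$ be the set of blocks in $U$ that have a neighbour outside $U$, and put $U^\circ=U\setminus R$. Let $R'$ be the set of blocks outside $U$ that have a neighbour in $U$. Let $R''$ consist of $R'$ and its neighbours outside $U$. With $P=|R'|\ge1$ we have
\[
 |R|+P\le EP,\qquad|R''|\le EP .
\]
At most $2DP$ edges leave $U$. By the edge-isoperimetric inequality for the grid \cite{BL}, at least $|U|^{1-1/D}$ edges leave it. Hence
\begin{equation}\label{eq:iso}
 |U|\le(2DP)^2,\qquad|U|\le2DmP .
\end{equation}

Fix $U$ and $b_{U\cup R'}$, and condition on all entries of $\Sigma$ whose row or column belongs to $U^\circ$. Let $\Sigma^\circ$ be the symmetric matrix on the qubits of $U$ that consists of these entries and is zero elsewhere. Let $N$ be the shear of $\bigoplus_{i\in U}S_\ell^\perp$ by $\Sigma^\circ$. The symplectic form has rank $2\Delta|U|$ on $N$. Let $c=\Sigma_{R,R\cup R'}\,a_{R\cup R'}$, extended by zero to $U^\circ$. The conditions \eqref{eq:block} for $i\in U$ say that $(a_U|b_U+c)\in N$. So $(a_R|c)$ lies in one fixed coset of the space
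\[
 Y=\big\{(a'_R|c')\in\F^{2\nu|R|}:(a'_U|c')\in N\text{ for some }a'_{U^\circ}\big\}.
\]
Since $c'$ vanishes on $U^\circ$, the symplectic product of two elements of $Y$ equals that of their extensions in $N$. The form thus has rank at most $2\Delta|U|$ on $Y$. It follows that
\[
 \dim Y-2\Delta|U|\le\dim(Y\cap Y^\perp)\le2\nu|R|-\dim Y .
\]
So there are at most $2^{\nu|R|+\Delta|U|}$ candidates for $(a_R|c)$. We keep only those with $|a_i|>\alpha\nu$ for all $i\in R$.

There are at most $2^{EH(\alpha)\nu P}\le2^{\nu P/4}$ choices for $a_{R''}$. After this choice, \eqref{eq:block} leaves at most $2^{\Delta P}$ values for $(\Sigma a)_{R'}$. Together these choices prescribe both $a_{R\cup R''}$ and the product
\[
 \Sigma_{R\cup R',\,R\cup R''}\;a_{R\cup R''}=\big(c,(\Sigma a)_{R'}\big).
\]
This submatrix is independent of the entries on which we conditioned. Every block of $R\cup R'$ is equal or adjacent to a block of $R$. By the observation and \eqref{eq:cover}, the prescribed product has probability at most
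\[
 2^{-(1-\frac1{4E})\nu(|R|+P)}\le2^{-\nu|R|-3\nu P/4}.
\]
Multiplying these bounds, we find that the given $U$ and $b_{U\cup R'}$ occur with probability at most
\begin{equation}\label{eq:wall}
 2^{\Delta(|U|+P)-\nu P/2}.
\end{equation}

By \eqref{eq:iso}, the number of choices for $b_{U\cup R'}$ is at most $(\mathrm eE^2P^2/\varepsilon)^{\varepsilon\nu}$. For small $\varepsilon$ this is at most $2^{\nu P/8}$ for all $P\ge1$. The set $U$ is determined by $R'$ and the edges that lead from $R'$ into $U$, so there are at most $(4m)^{DP}$ sets $U$ with a given $P$. By \eqref{eq:iso} again,
\[
 (4m)^{DP}\,2^{\Delta(|U|+P)}\le(4m)^{DP}\,2^{\Delta(2Dm+1)P}\le2^{\nu P/8}
\]
when $m\le\beta\ell$, $\beta$ is small and $\ell$ is large. By \eqref{eq:wall}, Case~2 occurs with probability at most $\sum_{P\ge1}2^{-\nu P/4}$, which also tends to $0$. This completes the proof.
\end{proof}

\begin{rem}\label{rem:det}
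For $m=1$ no randomness is needed. By Theorem~\ref{thm:core}, the matrix $\Sigma=0$ has both properties, with $\varepsilon=\gamma/2$ and $\alpha=\gamma$.
\end{rem}

\subsection{Stretching one block}

Let $L\ge2$ be an integer and take $\ell=L^{D-1}$. Write $M=AB$ with $A=\sP$ and $B=\Phi\sG$. Define a chain map $\widetilde M:\cR^r\times(\cR^\Delta)^L\to(\cR^\Delta)^L\times\cR^r$ by using, in each of its two components, the formula
\[
 \widetilde M(v,v_1,\dots,v_L)=(Bv+v_1,\ v_1+v_2,\ \dots,\ v_{L-1}+v_L,\ Av_L).
\]
Put $\widetilde Q_\ell=Q(\widetilde M)$. The qubits of the two factors $\cR^r$ are called \emph{ports}, and we identify them with the qubits of $Q_\ell$. Apart from the ports, there are two rings for each $(i,s)\in[\Delta]\times[L]$, one in the domain of $\widetilde M$ and one in its target. For fixed $i$, these rings form a cylinder of the XZZX code \cite{XZZX}.

\begin{lem}\label{lem:stretch}
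The code $\widetilde Q_\ell$ has the following properties.
\begin{enumerate}
\item It encodes at least one qubit.
\item There is a linear map $\kappa$ from vectors on all its qubits to vectors on the ports, which fixes the vectors supported on the ports and satisfies $|\kappa b|=O(|b|)$. If $(a|b)$ is in the normalizer of $\widetilde Q_\ell$ and $\bar a$ is the restriction of $a$ to the ports, then $(\bar a|\kappa b)\in S_\ell^\perp$. If $(a|b)$ is a logical error, so is $(\bar a|\kappa b)$.
\item Its qubits can be placed in a cube of side $O(L)$ in $\R^D$, with $O(1)$ qubits in each unit cube and with generators of diameter $O(1)$. The ports lie in $[0,L/2]^{D-1}\times\{0,L\}$.
\end{enumerate}
\end{lem}

\begin{proof}
A pair $\big((v,v_1,\dots,v_L),(f_1,\dots,f_L,f)\big)$ is closed for $\widetilde M$ when
\[
 B^0v+v_1=\partial f_1,\qquad v_{s-1}+v_s=\partial f_s\quad(2\le s\le L),\qquad A^0v_L=\partial f .
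\]
Let $f$ be the all-ones vector on one ring, and let everything else be zero. This pair is closed. If it were exact, it would come from a vector $(u,u_1,\dots,u_L)$ that is constant on each ring and has $u_s=B^1u$ for all $s$. Then $f=M^1u=0$, a contradiction. This proves the first claim.

For any closed pair put $\bar f=f+A^1(f_1+\dots+f_L)$. Adding the first $L$ equations and applying $A^0$ gives $M^0v=\partial\bar f$. So $(v,\bar f)$ is closed for $M$. Suppose it is exact, say $(v,\bar f)=(\partial u,M^1u)$. Put $u_s=B^1u+f_1+\dots+f_s$. Then $v_s=\partial u_s$ and $\widetilde M^1(u,u_1,\dots,u_L)=(f_1,\dots,f_L,f)$, so the original pair is exact. The dual $\widetilde M^*$ has the same form as $\widetilde M$, with the order of the rings reversed and with $(A,B)$ replaced by $(B^*,A^*)$. The same argument therefore applies to it. Let $\kappa$ act by these two rules on the two halves in \eqref{eq:halves}. As $A$ and $B$ are sparse, the second claim follows.

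For the placement, let $\langle y\rangle$ be the distance from $y$ to the nearest integer. For $y\in\T$, $i\in[\Delta]$ and $t\in[0,1]$, define points of $\R^{D-1}$ by
\begin{align*}
 \Gamma(y)&=L\,\big(\langle L^jy\rangle\big)_{0\le j\le D-2},\\
 \Gamma_{i,t}(y)&=L\,\Big(\min\big\{\langle L^j\psi_i^{-1}(y)\rangle+t,\ \langle L^jy\rangle+1-t\big\}\Big)_{0\le j\le D-2}.
\end{align*}
Then $\Gamma_{i,0}=\Gamma\circ\psi_i^{-1}$ and $\Gamma_{i,1}=\Gamma$. These maps are $O(\ell)$-Lipschitz in $y$ and $O(L)$-Lipschitz in $t$. Place qubit $x$ of a port ring at $(\Gamma(x/\ell),0)$ if the ring is in the domain of $\widetilde M$, and at $(\Gamma(x/\ell),L)$ if it is in the target. Place qubit $x$ of both rings with index $(i,s)$ at $(\Gamma_{i,s/L}(x/\ell),s)$. The map $B$ joins position $x$ only to positions $\ell\psi_i(x/\ell)+O(1)$ of the $i$-th ring. Hence every generator has diameter $O(1)$.

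It remains to bound the density. Suppose that $\Gamma_{i,t}(y)$ lies in a given unit cube. Then, for each $j$, either $\langle L^jy\rangle$ or $\langle L^j\psi_i^{-1}(y)\rangle$ lies in a prescribed interval of length $1/L$. On an arc of length $L^{-j}$, the functions $L^jy$ and $L^j\psi_i^{-1}(y)$ increase by at most $2$ and have derivative at least $L^j/2$. Inside such an arc, the $j$-th condition therefore confines $y$ to $O(1)$ arcs of length $L^{-j-1}$. Taking $j=0,\dots,D-2$ in turn confines $y$ to $O(1)$ arcs of length $1/\ell$. So each ring has $O(1)$ qubits in a unit cube, and only $O(1)$ rings meet that cube.
\end{proof}

\subsection{The local code}

\begin{thm}\label{thm:local}
There are constants $\rho_0,c,\beta>0$, depending only on $D$, with the following property. For every sufficiently large integer $L$ and every integer $1\le m\le\beta L^{D-1}$, there is a $\rho_0$-local stabilizer code in dimension $D$, of length $O((mL)^D)$, that encodes at least $m^D$ qubits and whose logical errors all satisfy
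\[
 w_X\ge c\,(mL)^D\qquad\text{or}\qquad w_Z\ge c\,L^{D-1}.
\]
\end{thm}

\begin{proof}
Take $\Sigma$ from Theorem~\ref{thm:couple}, with $\ell=L^{D-1}$. For each $i\in V$ take a copy of $\widetilde Q_\ell$, placed as in Lemma~\ref{lem:stretch} and translated by $Li$. Introduce a \emph{link} $(q,q')$ for each unordered pair of distinct ports with $\Sigma_{qq'}=1$. Also introduce a \emph{closed link} $(q,q)$ for every port $q$.

\smallskip
\emph{Routing the links.} Let $\Lambda=\{0,\dots,L-1\}^{D-1}$. Every permutation of $\Lambda$ can be carried out in $O(L)$ rounds, each made of disjoint transpositions of adjacent points \cite{ACG}. Regard the last coordinate of $\R^D$ as height, and round the other coordinates of each port, relative to its block, to a point of $\Lambda$. Group the links according to the blocks and heights of their two ends. Each group is a bipartite multigraph of bounded degree on two copies of $\Lambda$. It splits into $O(1)$ matchings, and each matching extends to a permutation of $\Lambda$.

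The links of one matching are routed together, in three stages. First they follow the rounds for this permutation, rising by one unit in each round. We add idle rounds so that this stage has at least $2L$ steps. Next they rise for $L$ more steps, while moving together by the horizontal offset between their two blocks. Finally they descend vertically to their ends. Within a stage, the height determines the step, and different links occupy different points at each step. All routes stay within distance $O(L)$ of their blocks. So every lattice point is visited $O(1)$ times in total.

\smallskip
\emph{The code.} Put two new qubits at each step of each route. A link $(q,q')$ then becomes a path
\[
 q=q_0,\ q_1,\ \dots,\ q_{2h},\ q_{2h+1}=q',\qquad h\ge L .
\]
Start from the direct sum of the codes $\widetilde Q_\ell$ and of the stabilizers $X$ on the new qubits. Shear it by the matrix $\widetilde\Sigma$ that joins consecutive qubits of every path and has diagonal entry $\Sigma_{qq}$ at each port $q$. This matrix joins only qubits at distance $O(1)$. By Remark~\ref{rem:layout} we obtain a local code of length $O((mL)^D)$, and it encodes at least $m^D$ qubits.

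\smallskip
\emph{The distances.} Let $(a|b)$ be a logical error, and let $\bar a$ be the restriction of $a$ to the ports. Along a path, write $a_s$ and $b_s$ for the entries at $q_s$. Commuting with the generator at $q_s$ means that
\begin{equation}\label{eq:wire}
 b_s=a_{s-1}+a_{s+1}\qquad(1\le s\le2h).
\end{equation}
Summing over even $s$ and over odd $s$ gives
\[
 a_1=\bar a_{q'}+\sum_{s\text{ even}}b_s,\qquad a_{2h}=\bar a_q+\sum_{s\text{ odd}}b_s .
\]
These are the contributions of the path to $(\widetilde\Sigma a)_q$ and to $(\widetilde\Sigma a)_{q'}$. For a closed link, the two terms $\bar a_q$ cancel. Hence, on the ports,
\[
 \widetilde\Sigma a=\Sigma\bar a+b',\qquad|b'|\le|b|,
\]
and $\widetilde\Sigma a$ vanishes on the other qubits of the blocks.

On each block, $(a|b+\widetilde\Sigma a)$ lies in the normalizer of $\widetilde Q_\ell$, and on some block it is a logical error. Apply the map $\kappa$ of Lemma~\ref{lem:stretch} in every block. By \eqref{eq:block}, $(\bar a|\kappa b+b')$ is a logical error of $Q_{\ell,\Sigma}$. Its $Z$-weight is $O(|b|)$.

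Suppose that $|b|<c\ell$, where $c$ is small. Theorem~\ref{thm:couple} gives $|\bar a|\ge\alpha\nu m^D/2$. At most $|b|$ closed links carry a phase flip on one of their new qubits. By \eqref{eq:wire}, every other closed link at a port of $\operatorname{supp}\bar a$ carries a bit flip on all its qubits. Therefore
\[
 |a|\ge\big(\alpha\nu m^D/2-c\ell\big)L\ge c\,(mL)^D
\]
for small $c$. This completes the proof.
\end{proof}

\section{Bounds on the length}\label{sec:bounds}

We now compare Theorem~\ref{thm:local} with the restrictions that hold for every local stabilizer code.

\subsection{A lower bound}

The following bound combines Theorem~\ref{thm:BPT} with the argument given in \cite{BPT} for classical codes.

\begin{thm}\label{thm:lower}
A $\rho$-local stabilizer code of length $n$ in dimension $D$ that encodes $k\ge1$ qubits and has distances $d_z/d_x$, with $d_z\le d_x$, satisfies
\[
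 k\,d_z^{2/(D-1)}+d_z^{D/(D-1)}+k\,d_x^{1/D}+d_x=O(n).
\]
\end{thm}

\begin{proof}
The ordinary distance is at least $d_z$, so Theorem~\ref{thm:BPT} bounds the first two terms. Let $\mathcal L$ be the space of errors $(a|0)$. Since $S^\perp\cap\mathcal L=(S+\mathcal L)^\perp$, we have
\begin{equation}\label{eq:pureX}
 \dim(S^\perp\cap\mathcal L)=k+\dim(S\cap\mathcal L).
\end{equation}
So some logical error has $w_Z=0$, and $d_x\le n$.

If $d_x=1$, the third term is $k\le n$. Otherwise let $h\ge1$ be the largest integer with $h^D<d_x$. Along each axis, alternately keep $h$ layers of the cube and delete $\rho$ layers. At most $D\rho n/h$ qubits are deleted. The remaining qubits form boxes of fewer than $d_x$ qubits each, and no generator meets two boxes. If an element of $S^\perp\cap\mathcal L$ vanishes on the deleted qubits, its restriction to each box lies in $S^\perp$, and hence in $S$. By \eqref{eq:pureX}, $k\le D\rho n/h$. Since $d_x^{1/D}\le2h$, the third term is $O(n)$.
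\end{proof}

\subsection{An upper bound}

\begin{thm}\label{thm:upper}
For every $\rho\ge\rho_0$ and all positive integers $k,d_x,d_z$,
\[
 n_{D,\rho}(k,d_x,d_z)=O\big(k\,d_z^{D/(D-1)}+k\,d_x^{1/D}+d_x\big).
\]
\end{thm}

\begin{proof}
Let $c,\beta$ be as in Theorem~\ref{thm:local}. For a large constant $C_0$, put
\[
 L=\Big\lceil C_0\max\big\{d_z^{1/(D-1)},\ d_x^{1/D^2},\ (d_x/k)^{1/D}\big\}\Big\rceil,\qquad m=\Big\lceil\frac{(d_x/c)^{1/D}}L\Big\rceil .
\]
Then $c(mL)^D\ge d_x$. The three terms in the maximum ensure, in turn, that
\[
 cL^{D-1}\ge d_z,\qquad m\le\beta L^{D-1},\qquad m\le2k^{1/D}.
\]
So Theorem~\ref{thm:local} gives a code with distances $d_z/d_x$. Place $j^D$ copies of it side by side in a cube, where $j=\lceil k^{1/D}/m\rceil$. The direct sum has the same distances and encodes at least $(jm)^D\ge k$ qubits. Since $jm\le3k^{1/D}$, its length is $O(kL^D)$, as required.
\end{proof}

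Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{cor}[Optimal length]\label{cor:main}
Fix $\rho\ge\rho_0$. Uniformly for $k\ge1$ and $1\le d_z\le d_x$,
\[
 n_{2,\rho}(k,d_x,d_z)=\Theta\big(k\,d_z^2+k\sqrt{d_x}+d_x\big).
\]
For every fixed $D\ge2$ and fixed $k$, uniformly for $1\le d_z\le d_x$,
\[
 n_{D,\rho}(k,d_x,d_z)=\Theta\big(d_z^{D/(D-1)}+d_x\big).
\]
\end{cor}

For $D\ge3$ and growing $k$, the two bounds still agree whenever $kd_z^{D/(D-1)}=O(kd_x^{1/D}+d_x)$. We have not determined the order outside that range.

\subsection{Weighted distance}

Suppose that a bit flip has probability $p$ and a phase flip has probability $p^\sigma$, where $\sigma\ge1$. A natural figure of merit, in the spirit of \cite{Xu,Dua}, is
\[
 d_\sigma=\min\{w_X(e)+\sigma\,w_Z(e):e\text{ is a logical error}\}.
\]
By Remark~\ref{rem:CSS}, a planar CSS code has $d_\sigma=O(\sqrt{\sigma n})$.

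\begin{cor}\label{cor:weighted}
Every $\rho$-local stabilizer code of length $n$ in dimension $D$ with $k\ge1$ satisfies
\[
 d_\sigma=O\big(\min\{n,\ \sigma n^{1-1/D}\}\big)\qquad(\sigma\ge1).
\]
For $\rho\ge\rho_0$ there is an infinite family of such codes that attains this order for all $\sigma\ge1$ simultaneously.
\end{cor}

\begin{proof}
By \eqref{eq:pureX} there is a logical error with $w_Z=0$, and by Theorem~\ref{thm:BPT} there is one supported on $O(n^{1-1/D})$ qubits. This gives the upper bound. Theorem~\ref{thm:local} with $m=1$ gives the family.
\end{proof}

By Remark~\ref{rem:det}, this family involves no random choice once the finite data of Lemma~\ref{lem:maps} are fixed. In the plane it raises the weighted distance from the CSS order $\sqrt{\sigma n}$ to $\sigma\sqrt n$ throughout the range $1\le\sigma\le\sqrt n$.

\end{document}
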